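# A Short Proof that Anonymizing Survey Rating Data Is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** A rating table is (k, ε)-anonymous when each record lies within ε of at least k − 1 others on every non-sensitive issue. Sun, Wang, Li and Pei stated that reaching this property with minimum distortion is NP-hard, and argued from edge partition into 4-cliques with k = 6, ε = 1 and three rating values. We give a short reduction from Hitting Set whose analysis only asks which columns were changed. It proves their theorem for every fixed k ≥ 2 and ε ≥ 1, on every fixed scale of at least ⌊ε⌋ + 2 ratings, using three rating values and no missing entries. It also repairs the result, since the earlier reduction accepts graphs that contain no 4-clique. For the same parameters, we obtain a logarithmic lower bound on the approximation ratio unless P = NP.

**Keywords** (k, ε)-anonymity · survey rating data · NP-hardness · hitting set

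## 1 Introduction

Removing names from a table of ratings does not make it anonymous. Narayanan and Shmatikov [10] identified subscribers in the Netflix Prize data from a few publicly known ratings. In response to such attacks, Sun, Wang, Li and Pei [13] proposed (k, ε)-anonymity, under which a publisher adjusts ratings until each record resembles at least k − 1 others. Their main theoretical result [13, Theorem 2] says that finding the cheapest adjustment is NP-hard. That theorem is the subject of this paper.

### 1.1 Motivation

The argument in [13] starts from a graph with 6m edges and creates one issue per vertex and one record per edge. A record gives rating 2 to its two endpoints and rating 0 to all other vertices, where 0 is treated as an ordinary rating. With k = 6 and ε = 1, the claim is that distortion 12m suffices exactly when the edges can be partitioned into 4-cliques. To recover the cliques, the argument divides the anonymized records into groups of six and counts the changes in each group.

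However, (k, ε)-anonymity is only a condition on the number of neighbors of each record, and the claimed equivalence fails. For any graph with 6m edges, m ≥ 1, lowering every 2 to 1 costs 12m and brings all 6m records within distance 1 of one another. Thus the 6-cycle is accepted although it has no 4-clique. This raises the following question:

*Can the hardness be derived directly from the neighbor condition, with no analysis of groups?*

### 1.2 Contributions

Firstly, we construct a table whose minimum distortion equals the size of a smallest hitting set of a given set system. The construction works for every k ≥ 2 and ε ≥ 1, provided that the scale has at least ⌊ε⌋ + 2 ratings. This includes the setting of [13]. The proof needs no lemma, no grouping of records and no analysis of equality in a cost bound. Its only outside ingredient is the NP-hardness of Vertex Cover.

Secondly, because the reduction preserves the optimum, it rules out an approximation ratio of c ln n on tables with n records, for the same parameters and some constant c > 0, unless P = NP. This limits what can be achieved on the approximation question raised in [13].

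Section 2 reviews earlier work, and Section 3 recalls the model. Section 4 gives the proof, and Section 5 concludes.

## 2 Related Work

The complexity of k-anonymity by suppression is well studied. Meyerson and Williams [9] proved NP-hardness. Aggarwal *et al.* [1] obtained it for a ternary alphabet from edge partition into triangles, and the reduction in [13] is of the same type. Bonizzoni *et al.* [3] proved APX-hardness by gadget reductions from Vertex Cover in cubic graphs, while Blocki and Williams [2] solved the case k = 2 in polynomial time. These results concern identical records, which always form groups. Closeness within ε is not transitive, and our problem is already hard for k = 2.

The closest work is [13], from which we take the model and the problem. A greedy method for the model appears in [12]. We know of no hardness argument for this problem other than the one in [13]. Moving geometric objects so that their intersection graph gains a property such as connectivity is a related topic; see Hanaka *et al.* [7].

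We do not use the other two theorems of [13]. Its Theorem 1 restates the definition in terms of degrees. Its Theorem 3 checks that each of several modification rules puts a column into an interval of length at most ε. (The rule in its Case 2.1.1 needs ε ≥ 2, since it leaves the column (1, 3) unchanged.)

Two ideas in our proof are classical. Giving each point a coordinate of its own, in which it takes the extreme value, comes from Fréchet's embedding of metric spaces into ℓ∞ [5]. It is also familiar from the representation of graphs by unit cubes, introduced by Roberts [11]. Exchanging a chosen set for one of its elements is the usual last step in the textbook reduction from Vertex Cover to Dominating Set.

## 3 (k, ε)-anonymity

In this section, we recall the definitions of [13]. A survey rating data set T is a table whose rows are *records* and whose columns are *issues*. Each entry belongs to {1, …, r} ∪ {null}. Sensitive issues do not enter the anonymity requirement, so we omit them.

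The dissimilarity of two entries a and b is |a − b| if both are numbers, 0 if both are null, and r otherwise.

**Definition 1 (ε-proximate)** Two entries *conflict* if their dissimilarity exceeds ε. Two records are *ε-proximate* if they conflict on no issue.

The *graphical representation* G(T) has one node per record, with an edge between any two distinct nodes whose records are ε-proximate.

**Definition 2 ((k, ε)-anonymity)** T is *(k, ε)-anonymous* if every node of G(T) has at least k − 1 neighbors.

**Definition 3 (Distortion)** If T′ is obtained from T by changing entries, its *distortion* is

$$D(T,T')=\sum_{i,j}|T_{ij}-T'_{ij}|,$$

where null is counted as 0 in the sum.

In particular, each changed entry costs at least 1.

## 4 Hardness of anonymizing survey rating data

In this section, we first state the problem. We then prove that it is hard and derive the consequence for approximation.

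### 4.1 Preliminaries

The following is Problem 1 of [13], with the table underlying the graph made explicit.

**Problem 1** Given T, k and ε, find a (k, ε)-anonymous T′ such that G(T′) contains every edge of G(T) and D(T, T′) is minimum.

We reduce from the following problem.

*Hitting Set:* Given a finite set V, a family F of nonempty subsets of V and an integer b, is there a set C ⊆ V with |C| ≤ b that meets every member of F?

This problem is NP-hard even when all members of F have two elements, in which case it is Vertex Cover [6, 8]. By adding unused elements, we may assume |V| ≥ 2. We regard V and F as disjoint sets of labels.

### 4.2 The reduction

**Theorem 1** *Fix an integer k ≥ 2, a number ε ≥ 1 and a maximum rating r ≥ h, where h = ⌊ε⌋ + 2. Then Problem 1 is NP-hard, even when every entry of T belongs to {1, 2, h}.*

*Proof* Among the ratings 1, 2 and h, the only conflict is between 1 and h.

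Given (V, F, b), create an issue x and a record $t_x$ for each x ∈ V ∪ F. Add k − 2 further records, called *fillers*. Every entry of this table T is 2, with the following exceptions:

1. Each record $t_x$ gives rating 1 to its own issue x.
2. Each issue v ∈ V receives rating h from every $t_e$ with e ∈ F.
3. Each issue e ∈ F receives rating h from every $t_x$ with x ≠ e and x ∉ e.

The table is built in polynomial time. We show that Problem 1 has a feasible table of distortion at most b if and only if F has a hitting set of size at most b.

"⇐" Let C be a hitting set with |C| ≤ b. For each v ∈ C, raise the single 1 in $t_v$ to 2. This costs |C| and removes no edge, since 2 conflicts with no entry.

Each filler is adjacent to all other records, of which there are at least k − 1. It remains to find one neighbor that is not a filler for each $t_x$.

- For distinct u, v ∈ V, the records $t_u$ and $t_v$ are adjacent, because wherever one has a 1, the other has a 2.
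- For e ∈ F, choose v ∈ e ∩ C. The only 1 left in $t_e$ and $t_v$ is on issue e, where $t_v$ has a 2. Hence these records are adjacent.

"⇒" Let T′ be (k, ε)-anonymous with D(T, T′) ≤ b. Let S be the set of issues whose columns were changed, so that |S| ≤ b.

Consider any e ∈ F \ S. Since there are only k − 2 fillers, the record $t_e$ has a neighbor $t_x$ in G(T′) with x ≠ e. Column e is unchanged, so rules 1 and 3 force x ∈ e. By rules 1 and 2, the records $t_x$ and $t_e$ conflict on issue x in T. They do not conflict in T′, so x ∈ S.

Thus every member of F either belongs to S or has an element in S. Replacing each e ∈ S ∩ F by one of its elements turns S into a hitting set of size at most b. ∎

Taking k = 6, ε = 1 and r = 3 gives Theorem 2 of [13] with the parameters used there, the three ratings being shifted up by one.

For example, let V = {u, v, w} and F = {e, f}, where e = {u, v} and f = {v, w}. Table 1 shows T for k = 3 and ε = 1. Initially, the filler is the only neighbor of $t_e$ and of $t_f$. Raising the bold entry to 2 joins both of them to $t_v$, which corresponds to the hitting set {v}.

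| record | issue u | issue v | issue w | issue e | issue f |
|---|---|---|---|---|---|
| $t_u$ | 1 | 2 | 2 | 2 | 3 |
| $t_v$ | 2 | **1** | 2 | 2 | 2 |
| $t_w$ | 2 | 2 | 1 | 3 | 2 |
| $t_e$ | 3 | 3 | 3 | 1 | 3 |
| $t_f$ | 3 | 3 | 3 | 3 | 1 |
| filler | 2 | 2 | 2 | 2 | 2 |

**Table 1** The data set built from two overlapping pairs

The direction "⇒" allows T′ to use any ratings, including null, and does not assume that old edges survive. Theorem 1 therefore also holds if the requirement to keep the edges of G(T) is dropped.

### 4.3 Approximation

**Corollary 1** *Fix k ≥ 2, ε ≥ 1 and r ≥ ⌊ε⌋ + 2. There is a constant c > 0 such that, unless P = NP, no polynomial-time algorithm approximates Problem 1 within a factor of c ln n on tables with n records.*

*Proof* Dinur and Steurer [4, Corollary 1.5] proved that, for every α > 0, approximating Set Cover within (1 − α) ln N is NP-hard, where N is the size of the instance. Exchanging the roles of elements and sets turns such an instance into a Hitting Set instance with the same optimum. Its table has n = |V| + |F| + k − 2 records, so $n \le N^d$ for some constant d.

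By the proof of Theorem 1, the minimum distortion equals this optimum, and any feasible T′ yields a hitting set of size at most D(T, T′) in polynomial time. With c = 1/(2d), a ratio of c ln n for Problem 1 would therefore give a ratio of (ln N)/2 for Set Cover. ∎

## 5 Conclusion and future work

We have shown that minimum-distortion (k, ε)-anonymization is NP-hard for all fixed k ≥ 2, ε ≥ 1 and r ≥ ⌊ε⌋ + 2, by reading a hitting set from the changed columns. For tables without null entries, the bounds on k and r cannot be lowered. The requirement is empty when k = 1, and G(T) is already complete when r ≤ ⌊ε⌋ + 1.

Three questions are not treated here. Firstly, our tables have an unbounded number of issues, and one may ask for the complexity with a fixed number. Secondly, when ε < 1, proximity becomes equality and our reduction does not apply. Finally, we do not know whether a polynomial-time algorithm attains a logarithmic ratio, which would match Corollary 1 up to a constant factor.
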